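# Optimal subsample sizes for a parameter of interest in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** Decorrelated score subsampling approximates two features of a large data set: the maximum likelihood estimate of a $d$-dimensional parameter of interest, and its information matrix after adjustment for $q$ nuisance parameters. We study how many observations are needed, in the worst case, to reproduce both to accuracy $\varepsilon$. The subsample is fitted by unpenalized weighted likelihood, and its rows and weights may depend arbitrarily on the full data. For logistic and Poisson regression the answer has order $q\min(d,\varepsilon^{-1})+d\min(d,\varepsilon^{-2})$. As $\varepsilon\to0$ it equals $\max(d,2)q+d(d+3)/2$, up to one observation. For linear regression with unrestricted nonnegative weights, $q+O(d/\varepsilon^2)$ observations suffice, and the second term is optimal when $\varepsilon\ge d^{-1/2}$. The last construction also shows that every graph with $k$ terminals has a reweighted minor with $O(k/\varepsilon^2)$ edges approximating its Schur complement. This removes a logarithm from a bound of Li and Schild.

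**Keywords** decorrelated score, lower bound, nuisance parameter, Schur complement, subsampling

**MSC(2020)** 62R07, 62K05, 62J12

## 1 Introduction

Subsampling replaces a massive data set by a few weighted rows and analyzes these in its place. Consider a generalized linear model (GLM) with density proportional to $\exp\{y\beta^{\mathrm T}x-\psi(\beta^{\mathrm T}x)\}$, where

$$\beta^{\mathrm T}x=\theta^{\mathrm T}z+\gamma^{\mathrm T}u,\qquad \theta\in\mathbb R^d,\quad\gamma\in\mathbb R^q,\quad p=d+q.$$

Wang et al. [18] and Ai et al. [1] optimized the sampling probabilities for the whole vector $\beta$. Gao et al. [7] treated $\gamma$ as a nuisance and used the decorrelated score of Ning and Liu [11] to optimize them for $\theta$ alone. Their analysis is organized around the full data estimate $\theta_{\mathrm F}$ and the partial information matrix $J$, a Schur complement of the Hessian. For fixed $d$ and $q$, a subsample of size $r$ approximates both at rate $r^{-1/2}$. Later work introduced refitted cross-validation [20] and corrections computed from the full data [6].

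These results describe particular procedures. They do not say how small the best subsample can be, or how many rows each nuisance parameter must cost.

Several upper bounds are available. In least squares, $O(p^2)$ weighted rows preserve the loss exactly [10], and $O(p/\varepsilon^2)$ preserve it up to a factor $1\pm\varepsilon$ [3,4]. Exact thresholds for recovering a least squares fit are studied in [19]. For a parameter subsystem, the classical support bound of optimal design [5,12], with the score equations added, gives $(d+1)q+d(d+3)/2$ rows. When the design matrix is the incidence matrix of a graph, the work of Li and Schild [9] gives $q+O(d\log d/\varepsilon^2)$ rows for approximating $J$. We know of no earlier lower bound of order $dq$ or $q/\varepsilon$ when the total weight is unrestricted.

We make three contributions.

(1) For logistic and Poisson regression, the worst-case subsample size has order $q\min(d,\varepsilon^{-1})+d\min(d,\varepsilon^{-2})$ for all $d$, $q$ and $0<\varepsilon\le1/2$. The lower bound applies to every choice of rows and weights, and hence to every choice of sampling probabilities.

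(2) For the same models, we find the limit as $\varepsilon\to0$ to within one row. When $d\ge2$, each nuisance parameter costs $d$ rows, where the classical count gives $d+1$.

(3) For linear regression with any design matrix, $q+O(d/\varepsilon^2)$ rows preserve the entire profile loss, provided that large weights are allowed. Each nuisance parameter then costs a single row.

All the results concern the unpenalized fit to the subsample. The constructions use the full data, so they give the limits of subsampling and are not faster ways of computing $\theta_{\mathrm F}$.

Section 2 formulates the problem. Section 3 states the lower bounds and Section 4 the upper bounds. Section 5 gives the application to graphs, and Section 6 concludes. All proofs are in Appendix A.

## 2 Methodology

Write $a^{\otimes2}=aa^{\mathrm T}$ and $\|t\|_J^2=t^{\mathrm T}Jt$, and let $e_j$ be the $j$-th coordinate vector. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\mathrm{HS}}$ is the Frobenius norm and $A^+$ is the pseudoinverse. The relation $A\approx_\varepsilon B$ means $(1-\varepsilon)B\preceq A\preceq(1+\varepsilon)B$. We use $\vee$ and $\wedge$ for maximum and minimum, and $c,C$ for positive absolute constants. Throughout, $d\ge1$, $q\ge0$ and $0<\varepsilon\le1/2$.

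### 2.1 Review of decorrelated score subsampling

The data $(y_i,x_i)$, $1\le i\le n$, are fixed, with $x_i=(z_i,u_i)$. A *subsample* is a vector $w\in[0,\infty)^n$, and its *size* is the number of positive entries. Its loss is

$$L_w(\beta)=\sum_iw_i\{\psi(\beta^{\mathrm T}x_i)-y_i\beta^{\mathrm T}x_i\}.$$

The full data correspond to $w_i=1/n$. Linear, logistic and Poisson regression have $\psi(\eta)=\eta^2/2$, $\log(1+e^\eta)$ and $e^\eta$, respectively.

**Assumption 2.1.** *The function $\psi$ is twice continuously differentiable on $\mathbb R$ with $\ddot\psi>0$, the $x_i$ span $\mathbb R^p$, and the full data loss has a minimizer $\beta_{\mathrm F}=(\theta_{\mathrm F},\gamma_{\mathrm F})$.*

For $v\in[0,\infty)^n$, define the Schur complement $S(v)$ by

$$t^{\mathrm T}S(v)t=\min_{g\in\mathbb R^q}\sum_iv_i(t^{\mathrm T}z_i+g^{\mathrm T}u_i)^2.\tag{2.1}$$

If $L_w$ has a minimizer $\beta_w=(\theta_w,\gamma_w)$, put $J_w=S(v)$ with $v_i=w_i\ddot\psi(\beta_w^{\mathrm T}x_i)$. The fitted values on the support of $w$ are unique. Hence $J_w$ is well defined, and $\theta_w$ is unique when $J_w\succ0$. Let $J$ be the full data value of $J_w$.

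In [7], $r$ rows are drawn with probabilities $\pi_i$, and each draw of row $i$ adds $(nr\pi_i)^{-1}$ to $w_i$. In the unpenalized version of their Algorithm 1, $\theta_w$ solves the decorrelated score equation and $J_w$ is the derivative of that score in $\theta$.

### 2.2 General weighted subsamples

Let $\sigma^2$ be the full data mean squared residual in linear regression, and let $\sigma=1$ otherwise.

**Definition 2.2.** A subsample $w$ is *$\varepsilon$-accurate* if $L_w$ has a minimizer and

$$J_w\approx_\varepsilon J,\qquad\|\theta_w-\theta_{\mathrm F}\|_J\le\varepsilon\sigma.$$

Let $r_\psi(d,q,\varepsilon)$ be the least $r$ such that every data set satisfying Assumption 2.1, of any size $n$, has an $\varepsilon$-accurate subsample of size at most $r$.

The subsample need not approximate $\gamma_{\mathrm F}$, or even identify $\gamma$.

Two identities will be used repeatedly. First, for any $d\times q$ matrix $W$ and $\rho_i=z_i-Wu_i$,

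$$S(v)=\sum_iv_i\rho_i^{\otimes2}-B\Big(\sum_iv_iu_i^{\otimes2}\Big)^+B^{\mathrm T},\qquad B=\sum_iv_i\rho_iu_i^{\mathrm T}.\tag{2.2}$$

If $W$ is chosen so that $B=0$, we call the $\rho_i$ the *residuals at $v$*. For the full data these are the decorrelated covariates $z_i-W_{\mathrm F}u_i$ of [7]. Second, put

$$v_i=w_i\ddot\psi(\beta_{\mathrm F}^{\mathrm T}x_i),\qquad s_i=\frac{y_i-\dot\psi(\beta_{\mathrm F}^{\mathrm T}x_i)}{\ddot\psi(\beta_{\mathrm F}^{\mathrm T}x_i)}\,x_i.$$

By convexity,

$$\sum_iv_is_i=0\quad\Longrightarrow\quad\beta_{\mathrm F}\text{ minimizes }L_w\ \text{ and }\ J_w=S(v).\tag{2.3}$$

**Remark 2.3.** Let $\rho_i$ be the full data residuals. Preserving $\sum v_is_i$, $\sum v_i\rho_iu_i^{\mathrm T}$ and $\sum v_i\rho_i^{\otimes2}$ preserves $\theta_{\mathrm F}$ and $J$. By Carathéodory's theorem for cones, $(d+1)q+d(d+3)/2$ rows suffice for this, and one more row also preserves $\sum w_i=1$. This is the classical argument of [12, Chapter 8].

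## 3 Lower bounds

We begin with a baseline. Its second term comes from the known obstruction to sparsifying the complete graph [3,15], for which we include a short proof.

**Theorem 3.1.** *For linear, logistic and Poisson regression,*

$$r_\psi(d,q,\varepsilon)\ge q+c\,d(d\wedge\varepsilon^{-2}).$$

*For logistic and Poisson regression, also $r_\psi(d,q,\varepsilon)\ge2q+2$.*

The next theorem shows that a nuisance parameter can be much more expensive.

**Theorem 3.2.** *For logistic and Poisson regression,*

$$r_\psi(d,q,\varepsilon)\ge c\,q(d\wedge\varepsilon^{-1}).$$

*The same bound holds for linear regression if subsamples must satisfy $\sum_iw_i\le1$.*

**Remark 3.3.** The subtracted term in (2.2) is a loss of information, and a small subsample might offset it by inflating its weights. In logistic and Poisson regression, however, a row with $y_i=0$ contributes at most as much information weight as score weight, because $\ddot\psi\le\dot\psi$. Our examples use the score equations to tie the total score weight of such rows to one entry of $J_w$. Inflating the weights then makes that entry wrong.

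For very small $\varepsilon$ the same mechanism gives a nearly exact count. Put

$$N(d,q)=(d\vee2)\,q+\frac{d(d+3)}2.$$

**Theorem 3.4.** *For logistic and Poisson regression there is $\varepsilon_0(d,q)>0$ such that $r_\psi(d,q,\varepsilon)\ge N(d,q)-1$ for all $\varepsilon\le\varepsilon_0(d,q)$.*

**Remark 3.5.** The pair $(\theta_{\mathrm F},J)$ has only $d(d+3)/2$ coordinates, so the term $dq$ cannot be explained by counting the quantities to be reproduced. All three theorems are deterministic and apply to every realization of a random sampling scheme.

## 4 Optimal subsampling strategies

Subsection 4.1 matches the logistic and Poisson lower bounds. Subsection 4.2 gives a smaller subsample for linear regression.

### 4.1 Optimal subsample sizes

**Theorem 4.1.** *Under Assumption 2.1, for every $\varepsilon$ there is an $\varepsilon$-accurate subsample of size at most $N(d,q)$ with $\theta_w=\theta_{\mathrm F}$.*

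**Theorem 4.2.** *Under Assumption 2.1, there is an $\varepsilon$-accurate subsample with $\theta_w=\theta_{\mathrm F}$, $\sum_iw_i=1$ and size at most*

$$C\{q(d\wedge\varepsilon^{-1})+d(d\wedge\varepsilon^{-2})\}.$$

Combining these with Section 3 gives the main conclusion.

**Corollary 4.3.** *For logistic and Poisson regression, with absolute implied constants,*

$$r_\psi(d,q,\varepsilon)\asymp q(d\wedge\varepsilon^{-1})+d(d\wedge\varepsilon^{-2}).$$

*Moreover, $N(d,q)-1\le\lim_{\varepsilon\to0}r_\psi(d,q,\varepsilon)\le N(d,q)$, and $r_\psi(1,q,\varepsilon)=2q+2$ for every $\varepsilon$.*

**Remark 4.4.** Decorrelation makes the error $B$ enter (2.2) quadratically. Accuracy $\sqrt\varepsilon$ therefore suffices outside the target block, an effect familiar from sketched least squares [14]. Corollary 4.3 shows that the resulting cost $q/\varepsilon$ cannot be reduced when $d\ge1/\varepsilon$. For the dimensions of the low-dimensional logistic experiment in [7], $d=2$ and $q=4$, thirteen rows reach any prescribed accuracy, and some data sets require twelve.

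### 4.2 An algorithm for linear regression

In least squares, a row of very large weight acts as a linear constraint and removes one nuisance parameter. Call a set $\mathcal I$ of rows *contractible* if the equations

$$t^{\mathrm T}z_i+g^{\mathrm T}u_i=0,\qquad i\in\mathcal I,\tag{4.1}$$

can be solved for $g$ for every $t$. Define $S(v;\mathcal I)$ by imposing (4.1) in (2.1). Parametrizing the solutions of (4.1) shows that $S(v;\mathcal I)$ is again of the form (2.1). It involves only the rows outside $\mathcal I$ and has $q-\operatorname{rank}(u_i:i\in\mathcal I)$ nuisance coordinates. We call this the *reduced problem*.

Let $\rho_i$ be the residuals at $v$, and put

$$a_i=\sqrt{v_i}\,\rho_i,\qquad\ell_i=v_iu_i^{\mathrm T}\Big(\sum_jv_ju_j^{\otimes2}\Big)^+u_i\in[0,1].$$

Then $S(v)=\sum_ia_i^{\otimes2}$, and $\ell_i=1$ forces $a_i=0$. If $a_i\ne0$, then by (2.2) and the Sherman–Morrison formula, multiplying $v_i$ by $1+\alpha$ changes $S(v)$ by

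$$\frac{\alpha}{1+\alpha\ell_i}\,a_i^{\otimes2}.\tag{4.2}$$

The coefficient increases from $-1/(1-\ell_i)$ at deletion ($\alpha=-1$) to $1/\ell_i$ at contraction ($\alpha=\infty$, allowed when $\ell_i>0$). Let $\tau_i=1/\{\ell_i\vee(1-\ell_i)\}\le2$. Both changes $\pm\tau_ia_i^{\otimes2}$ are attainable, and at least one of them eliminates the row.

To choose the row, define for a symmetric $D\times D$ matrix $E$

$$\Phi_\delta(E)=\min_{\lambda>\|E\|}\big\{\lambda+\delta\operatorname{tr}(\lambda I-E)^{-1}+\delta\operatorname{tr}(\lambda I+E)^{-1}\big\}.$$

At the minimizing $\lambda$, set $G_\pm=(\lambda I\mp E)^{-1}$, $G=G_++G_-$ and $P=\delta(G_+^2+G_-^2)$.

**Algorithm 1** Random deletion and contraction, with parameters $r$ and $\eta$

**Step 1** (Initialization). Start from positive weights. Restrict $t$ to the range of the current Schur complement $S$, and change basis so that $S=I$.

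**Step 2** (Elimination). While the reduced problem has more than $r$ rows and $\Phi_{1/r}(S-I)<\eta$, choose a row minimizing $a_i^{\mathrm T}(P+G/\operatorname{tr}G)a_i$. Here $P$ and $G$ are computed at $E=S-I$. If $a_i=0$, delete the row. Otherwise use (4.2) to change $S$ by $\pm\tau_ia_i^{\otimes2}$ with a fair random sign.

**Step 3** (Output). Give the contracted rows a sufficiently large finite weight.

We apply the algorithm with $(z_i,y_i)$ in place of $z_i$. Let $R_w(\theta)=\min_\gamma\sum_iw_i(y_i-\theta^{\mathrm T}z_i-\gamma^{\mathrm T}u_i)^2$, and let $R$ be its full data version.

**Theorem 4.5.** *For linear regression under Assumption 2.1, there is an $\varepsilon$-accurate subsample of size at most $q+Cd/\varepsilon^2$ such that*

$$(1-\varepsilon)R(\theta)\le R_w(\theta)\le(1+\varepsilon)R(\theta)\qquad\text{for all }\theta\in\mathbb R^d.$$

*Consequently, $r_\psi(d,q,\varepsilon)-q\asymp d/\varepsilon^2$ when $\varepsilon\ge d^{-1/2}$.*

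**Remark 4.6.** Eliminating one row at a time by a deletion, contraction or reweighting with mean zero effect is an idea of Li and Schild [9], who used it for graphs. The potential is the barrier of Batson et al. [3] in the variational form of Allen-Zhu et al. [2]. Using it to choose the next row is what avoids the logarithm. By Theorem 3.2, Theorem 4.5 fails if the weights must sum to one.

## 5 An application to graph minors

Let the rows be the edges of a weighted graph. Let $z_i$ and $u_i$ be the parts of the signed incidence vector on $k$ terminals and on the other vertices. Then $S(v)$ is the Schur complement of the Laplacian onto the terminals, and (4.1) is edge contraction. Li and Schild [9] obtained approximating minors with $O(k\log k/\varepsilon^2)$ edges, the best previous bound for general graphs known to us.

**Corollary 5.1.** *Every weighted graph with $k\ge2$ terminals has a reweighted minor with at most $Ck/\varepsilon^2$ edges in which the terminals remain distinct and the Schur complement onto them is preserved up to $\approx_\varepsilon$. The order $k/\varepsilon^2$ is optimal when $\varepsilon\ge k^{-1/2}$.*

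## 6 Conclusions

To reproduce the full data estimate and partial information, a weighted subsample needs, in the worst case, on the order of $d\wedge\varepsilon^{-1}$ rows per nuisance parameter in logistic and Poisson regression. In linear regression with unrestricted weights and fixed $\varepsilon$, one row per nuisance parameter suffices.

Three questions remain. First, a gap of one row is left in Corollary 4.3 when $d\ge2$. Second, for linear regression with $\varepsilon$ much smaller than $d^{-1/2}$, we have not determined the order of $r_\psi-q$. Third, our lower bounds do not cover penalized fits or estimators that import nuisance estimates from outside the subsample. In particular, they do not cover the sparse high-dimensional procedure of [7].

## Appendix A

**Lemma A.1.** *Fix the vectors $x_i=(z_i,u_i)$.*

(i) *$S$ is continuous on $[0,\infty)^n$.*

(ii) *There is $\chi<\infty$ such that, if $v\le v'$ have the same support and $S(v)\succ0$, then*

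$$\|S(v)^{-1}-S(v')^{-1}\|\le\chi\max_{i:v_i>0}(1/v_i-1/v_i').$$

(iii) *Let the weights on $\mathcal I$ tend to infinity with the others fixed. Then $S(v)\to S(v;\mathcal I)$ if $\mathcal I$ is contractible, and $S(v)$ is unbounded otherwise.*

*Proof.* We use a known fact [16,17]: the minimizers of $\sum_i\omega_i\xi_i^2$ over a fixed affine space are bounded uniformly in $\omega>0$. To see this, let $\xi$ be a minimizer, and intersect the affine space with the closure of the set of vectors having the sign pattern of $\xi$. A recession direction $h$ of this polyhedron satisfies $\sum\omega_i\xi_ih_i=0$ with nonnegative terms, and vanishes where $\xi$ does. Thus $h=0$ and the polyhedron is bounded. There are only finitely many sign patterns.

For (i), fix $t$. The minimum in (2.1) can be restricted to a fixed compact set of vectors $(t^{\mathrm T}z_i+g^{\mathrm T}u_i)_i$. This holds for $v>0$, and then for $v\ge0$ by decreasing limits. Hence $t^{\mathrm T}S(v)t$ is Lipschitz in $v$.

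For (ii), quadratic duality gives

$$t^{\mathrm T}S(v)^{-1}t=\min\Big\{\sum_{i:v_i>0}\xi_i^2/v_i:\ \sum_{i:v_i>0}\xi_ix_i=(t,0)\Big\}.$$

Insert the bounded minimizer for $v'$ into the problem for $v$ and sum over $t=e_1,\dots,e_d$. This bounds the trace of the positive semidefinite matrix $S(v)^{-1}-S(v')^{-1}$. There are finitely many possible supports.

For (iii), the minimum in (2.1) is at most the constrained minimum. If it stays bounded along a subsequence, the minimizing vectors $(t^{\mathrm T}z_i+g^{\mathrm T}u_i)_i$, restricted to the support, have a limit point. That point lies in the same affine space and vanishes on $\mathcal I$. This gives both assertions. □

We use three conventions in the lower bounds.

First, the full data may have arbitrary positive frequencies in place of $1/n$. Indeed, $\theta_{\mathrm F}$ and $J$ are continuous in the frequencies, rational frequencies are realized by repeating rows, and repeated rows in a subsample can be merged. This costs at most a factor 2 in $\varepsilon$.

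Second, for $k\ge1$ let $f_e\in\mathbb R^k$ be the vectors $(e_j-e_{j'})/\sqrt{k+1}$, $1\le j<j'\le k+1$, written in an orthonormal basis of $\mathbf 1^\perp$. They have equal norms and $\sum_ef_e^{\otimes2}=I$. A nonnegative combination $M$ of the $f_e^{\otimes2}$ corresponds isometrically to a weighted Laplacian on $k+1$ vertices. The identity corresponds to $\Pi=I-\mathbf 1^{\otimes2}/(k+1)$.

Third, both logistic and Poisson regression satisfy

$$0<\ddot\psi\le\dot\psi,\qquad\lim_{\eta\to-\infty}\ddot\psi(\eta)/\dot\psi(\eta)=1,\qquad\dot\psi(\eta)<1\ \text{ for }\eta<0.\tag{A.1}$$

For a subsample with fitted predictors $\eta_i$, write $v_i=w_i\ddot\psi(\eta_i)$ and $\nu_i=w_i|y_i-\dot\psi(\eta_i)|$. Then $v_i\le\nu_i$ whenever $y_i=0$.

*Proof of Theorem 3.1.* Put $k=d-1$ and $\theta'=(\theta_2,\dots,\theta_d)$. Take equally frequent rows with $y=0$ and linear predictors

$$\pm\gamma_1,\ \dots,\ \pm\gamma_q,\qquad\pm\Big(\theta_1-\sum_j\gamma_j\Big),\qquad\pm f_e^{\mathrm T}\theta'.$$

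By symmetry $\beta_{\mathrm F}=0$. To have $(J_w)_{11}>0$, a subsample must use a row from each of the first $q+1$ pairs. These $q+1$ predictors vary independently. In logistic and Poisson regression $\psi$ has no minimum, so both rows of each pair are needed. This proves the second assertion, and the first when $d=1$.

For $d\ge2$, the $\theta'$ block of $J_w$, suitably scaled, is a Laplacian $M\approx_\varepsilon\Pi$. Suppose it has $m\le k^2/8$ edges. The entries of $\Pi-M$ at the $2m$ corresponding off-diagonal positions sum to $\operatorname{tr}M-2m/(k+1)\ge k/4$. By the Cauchy–Schwarz inequality,

$$k^2/16\le2m\|M-\Pi\|_{\mathrm{HS}}^2\le2mk\varepsilon^2.$$

In every case, therefore, $m\ge k(k\wedge\varepsilon^{-2})/32$. These rows are additional to the first $q+1$. □

*Proof of Theorem 3.2.* By Theorem 3.1 we may assume that $d\ge3$ and that $\varepsilon$ is below a small absolute constant. Let $1\le k\le d-2$ and $K=\lfloor q/k\rfloor+1$. Put $\theta'=(\theta_3,\dots,\theta_{k+2})$. Let $\xi_1,\dots,\xi_{K-1}$ be disjoint blocks of $k$ coordinates of $\gamma$, and put $\xi_K=\theta'-\sum_{l<K}\xi_l$. The data consist of:

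- main rows with $y=0$ and predictors $\theta_1\pm f_e^{\mathrm T}\xi_l$, for every edge $e$ and every stage $l\le K$;
- a row A with $y=0$ and predictor $\theta_2$;
- a row B with $y=1$ and predictor $\theta_2+\kappa\theta_1$;
- two rows with $y=0$ and predictors $\pm\beta_j$, for each unused coordinate $j$.

When $\eta_{\mathrm B}<0$, the score equations for $\theta_2$ and $\theta_1$ read

$$\nu_{\mathrm A}=\nu_{\mathrm B},\qquad\sum_{\text{main}}\nu_i=\kappa\nu_{\mathrm B}.\tag{A.2}$$

(i) *The full data.* Choose $T>0$ with $\dot\psi(-T)\le(1+\varepsilon)\ddot\psi(-T)$, and put $\beta_{\mathrm F}=(-T,-1,0,\dots,0)$. Give A frequency 1. Determine the frequency of B and a common frequency for the main rows from (A.2). Take $\kappa>0$ so small that $\kappa T\le1$ and the main rows have total frequency at most 1. Give the remaining rows equal frequencies with total at most 1, and normalize.

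The other score equations hold by symmetry, so $\beta_{\mathrm F}$ is the minimizer. Rows A and B have frequencies at least $c$ and predictors in $[-2,-1]$. We mark full data quantities by a superscript F.

(ii) *The main rows cannot gain information weight.* Let $w$ be $\varepsilon$-accurate. Since A and B have $u=0$, we have $t^{\mathrm T}Jt\ge c\{(t^{\mathrm T}z_{\mathrm A})^2+(t^{\mathrm T}z_{\mathrm B})^2\}$. Hence $\eta_{\mathrm A}$ and $\eta_{\mathrm B}$ are within $C\varepsilon\le1/2$ of their full data values. Only these two rows involve $\theta_2$, so (A.2) gives

$$(J_w)_{22}=v_{\mathrm A}+v_{\mathrm B}=\nu_{\mathrm B}\Big\{\frac{\ddot\psi(\eta_{\mathrm A})}{\dot\psi(\eta_{\mathrm A})}+\frac{\ddot\psi(\eta_{\mathrm B})}{1-\dot\psi(\eta_{\mathrm B})}\Big\}.$$

The expression in braces is smooth and positive on $[-5/2,-1/2]^2$. Thus $\nu_{\mathrm B}\le(1+C\varepsilon)\nu_{\mathrm B}^{\mathrm F}$. By (A.1), (A.2) and the choice of $T$,

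$$\sum_{\text{main}}v_i\le(1+C\varepsilon)\sum_{\text{main}}v_i^{\mathrm F}.\tag{A.3}$$

(iii) *Half of the stages must be dense.* Let $v^{\mathrm F}$ be the common value of $v_i^{\mathrm F}$ on the main rows, and put

$$M_l=\frac1{2v^{\mathrm F}}\sum_{i\in\text{stage }l}v_if_{e(i)}^{\otimes2}.$$

For the full data $M_l=I$. By (A.3), $\sum_l\operatorname{tr}M_l\le(1+C\varepsilon)kK$.

The $\theta'$ block of $J_w$ has quadratic form $2v^{\mathrm F}\min\{\sum_l\xi_l^{\mathrm T}M_l\xi_l:\sum_l\xi_l=t\}$. Since this block is positive definite, every $M_l$ is invertible and the block equals $2v^{\mathrm F}(\sum_lM_l^{-1})^{-1}$. Accuracy gives $\sum_lM_l^{-1}\preceq K(1-\varepsilon)^{-1}I$. Therefore, for an absolute constant $C_1$,

$$\sum_l\operatorname{tr}(M_l+M_l^{-1}-2I)\le C_1\varepsilon kK.\tag{A.4}$$

The $l$-th term is the sum of $(\lambda-1)^2/\lambda$ over the eigenvalues $\lambda$ of $M_l$.

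Suppose that stage $l$ uses at most half of the $k(k+1)/2$ edges. Its missing edges alone give $\|M_l-I\|_{\mathrm{HS}}^2\ge k/\{2(k+1)\}\ge1/4$. Its term in (A.4) is then at least $1/8$ if all eigenvalues are at most 2, and at least $1/2$ otherwise.

Take $k=(d-2)\wedge\lfloor(16C_1\varepsilon)^{-1}\rfloor$. By (A.4), at most $K/2$ stages are of this kind. The size of $w$ is thus at least $Kk^2/8\ge qk/8$.

For linear regression, use the same covariates with all responses zero. Give the main rows equal frequencies with total $1-\varepsilon$. Then $\sum w_i\le1$ implies (A.3) directly, and part (iii) is unchanged. □

*Proof of Theorem 3.4.* Theorem 3.1 covers $d=1$. Let $d\ge2$ and $N=N(d,q)$.

(i) *The main rows.* Let $(z_2,\dots,z_d,u)$ range over the box $(1,2)\times(-1,1)^{d-2+q}$, and set $z_1=\sum_{j\ge2}z_j^2$. In this part, subscripts on $z$ and $u$ denote coordinates. Let $\phi(x)$ list the polynomials

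$$z_j\ (j\ge3),\qquad u_l,\qquad z_ju_l\ (j\ge2),\qquad z_jz_{j'}\ \big(j\le j',\ (j,j')\ne(1,1)\big).$$

There are $N-3$ of them, and they are linearly independent. Their average $\bar\phi$ over the box is nonzero and vanishes in the first three groups.

The point $\bar\phi$ is interior to the cone generated by the values of $\phi$. Otherwise a nonzero linear combination of the polynomials would be nonnegative on the box and have nonpositive mean. Hence $\bar\phi$ is interior to the cone generated by finitely many values of $\phi$.

Perturb these finitely many points so that $\bar\phi$ is not in the span of any $N-4$ of the values. This is possible because $\det(\bar\phi,\phi(x_1),\dots,\phi(x_{N-4}))$ is a nonzero polynomial. Carathéodory's theorem now gives points $x_1,\dots,x_{N-3}$ such that

$$\bar\phi=\sum_i\nu_i^0\phi(x_i),\qquad\nu_i^0>0,\qquad\text{the }\phi(x_i)\text{ are linearly independent.}\tag{A.5}$$

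These points, with $y=0$, are the main rows. Below, $z_{ij}$ is coordinate $j$ of row $i$, and both $\sum_i$ and $S$ refer to the main rows only.

(ii) *The full data.* For $\kappa>0$, add rows A and B with $y=1$ and covariates $\kappa e_1$ and $\kappa^{-1}e_2$. When $\eta_{\mathrm A},\eta_{\mathrm B}<0$, the score equations of any subsample are

$$\sum_i\nu_ix_i=\kappa\nu_{\mathrm A}e_1+\kappa^{-1}\nu_{\mathrm B}e_2.\tag{A.6}$$

With $b=\ddot\psi/(1-\dot\psi)$, it follows that

$$J_w=S(v)+\kappa\,b(\eta_{\mathrm A})\Big(\sum_i\nu_iz_{i1}\Big)e_1^{\otimes2}+\kappa^{-1}b(\eta_{\mathrm B})\Big(\sum_i\nu_iz_{i2}\Big)e_2^{\otimes2}.\tag{A.7}$$

Put $\beta_{\mathrm F}=(-1/\kappa,-\kappa,0,\dots,0)$, so that A and B both have predictor $-1$. Choose the frequencies so that $\nu_i^{\mathrm F}=\nu_i^0$ and (A.6) holds. By (A.5) this is possible, and the covariates span $\mathbb R^p$. We leave the frequencies unnormalized, which for fixed $\kappa$ only rescales the tolerance on $\theta_w$. As $\kappa\to\infty$, the main predictors tend to $-\infty$, so $v^{\mathrm F}\to\nu^0$ by (A.1).

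(iii) *Every row is needed.* We claim that for some $\kappa$ and $\varepsilon$, every $\varepsilon$-accurate subsample uses all $N-1$ rows. Suppose not. Letting $\varepsilon$ decrease fast enough as $\kappa\to\infty$, we obtain subsamples that each omit a row and satisfy $\|J_w-J\|\to0$ and $\eta_{\mathrm A},\eta_{\mathrm B}\to-1$.

Divide the $(1,1)$ entry of (A.7) by $\kappa$. Since $z_{i1}>1$, the vectors $\nu$, and hence $v$, are bounded. It follows that $\sum_i\nu_iz_{i1}\to\sum_i\nu_i^0z_{i1}>0$. By (A.6), both A and B are then used.

Along a subsequence, therefore, one fixed main row is omitted, $\nu\to\bar\nu$ and $v\to\bar v\le\bar\nu$. By (A.7) and Lemma A.1(i), $S(\bar v)$ and $S(\nu^0)$ agree outside the $(1,1)$ entry. Since $\sum_i\nu_i^0z_{ij}u_i=0$ for $j\ge2$, (2.2) shows that $S(\nu^0)$ agrees with $\sum_i\nu_i^0z_i^{\otimes2}$ outside that entry. Hence

$$\sum_i\nu_i^0z_{i1}=\sum_{j\ge2}S(\bar v)_{jj}\le\sum_i\bar v_i\sum_{j\ge2}z_{ij}^2\le\sum_i\bar\nu_iz_{i1}=\sum_i\nu_i^0z_{i1}.$$

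Equality in the second inequality gives $\bar v=\bar\nu$. Equality in the first gives $\sum_i\bar\nu_iz_{ij}u_i=0$ for $j\ge2$. Thus $S(\bar v)$ agrees with $\sum_i\bar\nu_iz_i^{\otimes2}$ outside the $(1,1)$ entry.

Together with (A.6), these facts show that $\sum_i\bar\nu_i\phi(x_i)=\bar\phi$. By (A.5), $\bar\nu=\nu^0>0$, which contradicts the omission of a main row. □

**Lemma A.2.** *Let $d\ge2$, let $s_i\in\mathbb R^k$ be arbitrary, and put $\mathcal C=\{v\ge0:\sum_iv_is_i=0\}$. Suppose that $v^0\in\mathcal C$ and $S_0=S(v^0)\succ0$. For every $\eta>0$, some $v\in\mathcal C$ of size at most $k+(d-1)q+d(d+1)/2$ satisfies $\|S(v)-S_0\|_{\mathrm{HS}}\le\eta$.*

*Proof.* We use induction on $n$, the claim being trivial for $n\le d(d+1)/2$. Assume that $\eta<\lambda_{\min}(S_0)$, and consider the closed set

$$\mathcal V=\{v\in\mathcal C:\|S(v)-S_0\|_{\mathrm{HS}}\le\eta/4\}.$$

(i) *Suppose that $\mathcal V$ is bounded.* Maximize

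$$\sum_iv_i-\frac\mu2\|S(v)-S_0\|_{\mathrm{HS}}^2$$

over $\mathcal V$. For large $\mu$, comparison with $v^0$ shows that the norm constraint is inactive at every maximizer. Choose a maximizer $v$ of smallest size, with residuals $\rho_i$, and put $\Lambda=\mu\{S(v)-S_0\}$.

Since $S$ is homogeneous of degree one, stationarity under scaling gives $\operatorname{tr}\{\Lambda S(v)\}=\sum_iv_i>0$. Hence $t^{\mathrm T}\Lambda t>0$ for some $t$.

If the size of $v$ exceeds the stated bound, there is $h\ne0$, supported within the support of $v$, such that

$$\sum_ih_is_i=0,\qquad\sum_ih_i\rho_i^{\otimes2}=0,\qquad\sum_ih_i\rho_iu_i^{\mathrm T}=t\zeta^{\mathrm T}\ \text{ for some }\zeta.$$

Indeed, the last requirement imposes only $(d-1)q$ linear conditions. Put $U_\tau=\sum_i(v_i+\tau h_i)u_i^{\otimes2}$. While the support is unchanged, the range of $U_\tau$ is constant and contains $\zeta$. By (2.2),

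$$S(v+\tau h)=S(v)-\tau^2(\zeta^{\mathrm T}U_\tau^+\zeta)\,t^{\otimes2}.$$

The objective therefore changes by $\tau\sum_ih_i+\tau^2(\zeta^{\mathrm T}U_0^+\zeta)\,t^{\mathrm T}\Lambda t+O(\tau^3)$. Maximality forces $\sum_ih_i=0$ and $\zeta=0$. Then $S$ and the objective are constant along $v+\tau h$ until a coordinate vanishes. This contradicts the choice of $v$.

(ii) *Suppose that $\mathcal V$ is unbounded.* Take $v^{(l)}\in\mathcal V$ with $\|v^{(l)}\|\to\infty$ and $v^{(l)}/\|v^{(l)}\|\to\bar v\in\mathcal C$. Choose a nonzero $\omega\in\mathcal C$ whose support $\mathcal I$ is minimal within the support of $\bar v$. By minimality, the $s_i$, $i\in\mathcal I$, have rank $k'=|\mathcal I|-1$.

The weights $v^{(l)}_i$ diverge on $\mathcal I$. By Lemma A.1(ii), for $v=v^{(l)}$ with $l$ large, $\|S(v+T\omega)-S_0\|_{\mathrm{HS}}\le\eta/2$ for all $T\ge0$. By Lemma A.1(iii), $\mathcal I$ is contractible and $\|S(v;\mathcal I)-S_0\|_{\mathrm{HS}}\le\eta/2$.

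Let $q'$ be the rank of the $u_i$, $i\in\mathcal I$. Apply the induction hypothesis to the reduced problem, taking each $s_i$ modulo the span of those in $\mathcal I$. We obtain $v'$, supported outside $\mathcal I$, with $\|S(v';\mathcal I)-S_0\|_{\mathrm{HS}}\le3\eta/4$ and size at most

$$k-k'+(d-1)(q-q')+d(d+1)/2.$$

Choose a real vector $\omega'$ supported on $\mathcal I$ with $\sum_i(v_i'+\omega_i')s_i=0$. For large $T$, the vector $v'+\omega'+T\omega$ lies in $\mathcal C$ and has the required accuracy. It uses $k'+1$ more rows than $v'$, which is within the bound if $q'\ge1$.

If $q'=0$, contractibility forces $x_i=0$ on $\mathcal I$, so these rows do not affect $S$. We then take the least real $T$ with $\omega'+T\omega\ge0$, which uses at most $k'$ more rows. □

*Proof of Theorem 4.1.* For $d=1$, use Remark 2.3. For $d\ge2$, apply Lemma A.2 with $k=p$ and small $\eta$, and use (2.3). □

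**Lemma A.3.** *The function $\Phi_\delta$ is continuous, $\Phi_\delta(E)\ge\|E\|$ and $\Phi_\delta(0)=2\sqrt{2D\delta}$. For each $E$, $\operatorname{tr}P=1$ and $\operatorname{tr}G\le\sqrt{2D/\delta}$. Moreover, there is a positive semidefinite quadratic form $Q$ on symmetric matrices such that $Q(a^{\otimes2})\le2(a^{\mathrm T}Pa)(a^{\mathrm T}Ga)$ and*

$$\tfrac12\{\Phi_\delta(E+H)+\Phi_\delta(E-H)\}\le\Phi_\delta(E)+Q(H)\quad\text{whenever }\|G_\pm^{1/2}HG_\pm^{1/2}\|\le\tfrac12.$$

*Proof.* The minimized expression is jointly convex in $(\lambda,E)$, so $\Phi_\delta$ is finite and convex, hence continuous. The next two assertions follow from the definition. Stationarity in $\lambda$ gives $\operatorname{tr}P=1$, and the Cauchy–Schwarz inequality then bounds $\operatorname{tr}G$.

For the last assertion, use the same $\lambda$ at $E\pm H$. For symmetric $X$ with $\|X\|\le1/2$,

$$\tfrac12\{(I-X)^{-1}+(I+X)^{-1}\}=(I-X^2)^{-1}\preceq I+2X^2.$$

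Taking $X=G_\pm^{1/2}HG_\pm^{1/2}$ gives the inequality with $Q(H)=2\delta\sum_\pm\operatorname{tr}(G_\pm HG_\pm HG_\pm)$. Finally, $Q(a^{\otimes2})=2\delta\sum_\pm(a^{\mathrm T}G_\pm^2a)(a^{\mathrm T}G_\pm a)$, which has the stated bound. □

The next lemma follows the partial coloring scheme of Reis and Rothvoss [13], with linear constraints as in Lau et al. [8]. We need it for two matrices at different accuracies.

**Lemma A.4.** *Let $v>0$ and $s_i\in\mathbb R^k$. For $j=1,2$, let the vectors $a_{ij}$ span $\mathbb R^{D_j}$. If $r\ge C(k+D_1+D_2)$, there is $v'\ge0$ of size at most $r$ such that $\sum_iv_i'\,s_i=\sum_iv_is_i$ and*

$$\sum_iv_i'\,a_{ij}^{\otimes2}\approx_{\eta_j}\sum_iv_ia_{ij}^{\otimes2},\qquad\eta_j=C\sqrt{D_j/r},\quad j=1,2.$$

*Proof.* Suppose that the current weights have size $m>r$. Absorb $\sqrt{v_i}$ into the $a_{ij}$ and change bases so that $\sum_ia_{ij}^{\otimes2}=I$. Put

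$$E_j(\xi)=\sum_i\xi_ia_{ij}^{\otimes2},\qquad\Psi(\xi)=\sum_{j=1}^2\sqrt{m/D_j}\,\Phi_{1/m}(E_j(\xi)).$$

Let $\xi$ maximize $513\|\xi\|^2/m-\Psi(\xi)$ over those $\xi\in[-1,1]^m$ with $\sum_i\xi_iv_is_i=0$. Comparison with zero gives $\Psi(\xi)\le4\sqrt2+513$, so $\|E_j(\xi)\|\le520\sqrt{D_j/m}$.

We show that at least $m/2$ coordinates of $\xi$ equal $\pm1$. Let $Q_j$ be the form of Lemma A.3 at $E_j(\xi)$, and put $\mathcal Q(h)=\sum_j\sqrt{m/D_j}\,Q_j(E_j(h))$. By that lemma and the Cauchy–Schwarz inequality,

$$\sum_i\sqrt{\mathcal Q(e_i)}\le\sum_{j=1}^2\Big(2\sqrt{m/D_j}\,\sqrt{2D_jm}\Big)^{1/2}\le4\sqrt m.$$

Thus at most $m/4$ indices have $\mathcal Q(e_i)>256/m$.

If more than $m/2$ coordinates of $\xi$ lie in $(-1,1)$, a set $\mathcal I$ of at least $m/4$ of them has $\mathcal Q(e_i)\le256/m$. The vectors $h$ supported on $\mathcal I$ with $\sum_ih_iv_is_i=0$ form a space of dimension at least $|\mathcal I|-k\ge|\mathcal I|/2$. The trace of $\mathcal Q$ on this space is at most $256|\mathcal I|/m$, so it contains a unit vector $h$ with $\mathcal Q(h)\le512/m$. For small $\tau$, the average of the objective at $\xi\pm\tau h$ exceeds its value at $\xi$ by at least $\tau^2/m$. This is a contradiction.

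Replacing $\xi$ by $-\xi$ if necessary, at least $m/4$ coordinates equal $-1$. Replace $v_i$ by $v_i(1+\xi_i)$, and repeat until the size is at most $r$. The successive sizes $m>r$ decrease geometrically, so the sum of $m^{-1/2}$ over them is at most $8r^{-1/2}$. Multiplying the factors $1\pm520\sqrt{D_j/m}$ completes the proof. □

*Proof of Theorem 4.2.* If $d\le1/\varepsilon$, use Remark 2.3. Otherwise let $r$ be a large constant multiple of $q/\varepsilon+d(d\wedge\varepsilon^{-2})$, a quantity that is at least $p/\varepsilon$.

Let $\rho_i$ be the full data residuals. Change bases for $\rho$ and $u$ separately so that the full data information matrix of $(\rho_i,u_i)$ is $I_p$. Apply Lemma A.4 with $a_{i1}=\rho_i$, $a_{i2}=(\rho_i,u_i)$ and the $s_i$ of (2.3). Append $1/\ddot\psi(\beta_{\mathrm F}^{\mathrm T}x_i)$ to $s_i$ to preserve $\sum_iw_i$. If $d\le\varepsilon^{-2}$, also append the entries of $\rho_i^{\otimes2}$.

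The first term of (2.2) is then within $\varepsilon/2$ of $I$. The whole information matrix is within $\eta_2=C\sqrt{p/r}\le1/2$ of $I_p$. The subtracted term thus has norm at most $2\eta_2^2\le\varepsilon/2$, and (2.3) finishes the proof. □

**Lemma A.5.** *Let $0<\eta\le1$, and suppose that $S$ initially has rank $D\ge1$. If $r\ge730^2D/\eta^2$, then with probability at least $1/2$, Step 2 of Algorithm 1 ends with at most $r$ remaining rows and $\|S-I\|<\eta$. The contracted rows form a contractible set of size at most $q$.*

*Proof.* For $t$ in the kernel of the initial $S$, some $g$ makes every term of (2.1) vanish. Such $t$ stays in the kernel under all the operations, which justifies Step 1. A row is contracted only when $\ell_i\ge1/2$, so its current nuisance vector is nonzero. Its constraint can thus be solved and removes one nuisance coordinate. This proves the last assertion.

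Deleting a row with $a_i=0$ leaves $S$ unchanged, by (2.2). Consider any other step, with $m>r$ rows remaining. Since $\sum_ia_i^{\otimes2}=S\preceq2I$, the chosen row satisfies

$$a_i^{\mathrm T}Pa_i\le4/m,\qquad a_i^{\mathrm T}Ga_i\le4\sqrt{2Dr}/m.$$

In particular, $\tau_ia_i^{\mathrm T}Ga_i\le1/2$. By Lemma A.3, the conditional expected increase of the potential is at most $128\sqrt{2Dr}/m^2$.

Each step eliminates a row with probability at least $1/2$, so the expected number of steps at each value of $m$ is at most 2. The expected final potential is therefore at most

$$2\sqrt{2D/r}+256\sqrt{2Dr}\sum_{m>r}m^{-2}\le258\sqrt{2D/r}\le\eta/2.$$

By Markov's inequality, the final potential is below $\eta$ with probability at least $1/2$. In that case the loop ended because at most $r$ rows remained. □

*Proof of Theorem 4.5.* Apply Lemma A.5 to the target vectors $(z_i,y_i)$, with $D\le d+1$ and $\eta=\varepsilon/2$. By Lemma A.1(iii), Step 3 gives finite weights $w$ of size at most $q+Cd/\varepsilon^2$ with $S(w)\approx_\eta S_{\mathrm F}$, where $S_{\mathrm F}$ is the full data matrix.

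The leading $d\times d$ block of $S(w)$ is $J_w$, and its quadratic form at $(\theta,-1)$ is $R_w(\theta)$. This proves the assertions about $J_w$ and $R_w$.

Put $\Delta=\theta_w-\theta_{\mathrm F}$, $t_1=(\Delta,0)$ and $t_2=(\theta_{\mathrm F},-1)$. The two sets of normal equations give $t_1^{\mathrm T}S(w)(t_1+t_2)=0$ and $t_1^{\mathrm T}S_{\mathrm F}t_2=0$. Since $t_2^{\mathrm T}S_{\mathrm F}t_2=\sigma^2$,

$$(1-\eta)\|\Delta\|_J^2\le|t_1^{\mathrm T}\{S(w)-S_{\mathrm F}\}t_2|\le\eta\sigma\|\Delta\|_J.$$

Hence $\|\Delta\|_J\le\varepsilon\sigma$. The last assertion of the theorem follows from Theorem 3.1. □

*Proof of Corollary 5.1.* If the Schur complement is zero, delete every edge. Otherwise apply Lemma A.5 to the incidence vectors, with $D\le k$ and $\eta=\varepsilon$. Contract the edges in the contractible set and discard isolated nonterminal vertices. Since (4.1) is solvable for all values at the terminals, no two terminals are identified.

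For optimality, take the complete graph on $k$ terminals. No edge can be contracted, and the Laplacian calculation in the proof of Theorem 3.1 shows that at least $c\,k(k\wedge\varepsilon^{-2})$ edges must be kept. □
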